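# Denumerable state semi-Markov decision processes: the quadratic price of a small set of regeneration states

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much recurrence is lost when the regeneration states of a denumerable state semi-Markov decision model must be taken from a small set. The setting comes from the average cost theory of Federgruen, Hordijk and Tijms. Mean transition times are at least $\varepsilon$, the mean time between returns to a set $K$ is at most $U$, and each stationary policy reaches a state of its own in $K$ within $B$ returns on average. The mean passage times from $K$ to these states are then at most $C=BU$. We construct finite models in which every set of fewer than $M$ states leaves some policy with mean passage times of order at least $C^2/\varepsilon$, where $M$ is arbitrary and $C$ does not depend on $M$. Conversely, we prove that the order $C^2/\varepsilon$ is always achieved by a set whose size is bounded in terms of $C/\varepsilon$ alone, and that $O((C/\varepsilon)^2)$ states suffice for a cubic bound. No compactness or continuity is required, and $K$ may be infinite.

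*Keywords:* semi-Markov decision processes, denumerable state space, regeneration states, mean passage times, simultaneous recurrence conditions, random spanning forests.

## 1. Introduction

Consider a system with a denumerable state space $I$ that is reviewed at decision epochs $n=0,1,\dots$. In state $i$ an action $a$ is selected from a nonempty set $A(i)$. The action costs $c(i,a)$, the next epoch follows after a mean time $\tau(i,a)$, and the next state is $j$ with probability $p_{ij}(a)$. The action sets carry no topology. A stationary policy is an element $f$ of $F=\prod_i A(i)$, and $E_i^f$ denotes expectation under $f$ from state $i$. We write $X_n$ and $a_n$ for the state and action at epoch $n$, and $N(A)=\inf\{n\ge1\mid X_n\in A\}$.

Fix a nonempty set $K\subseteq I$ and put

$$u^*(i)=\sup_{f\in F}E_i^f\sum_{n<N(K)}\tau(X_n,a_n),\qquad y^*(i)=\sup_{f\in F}E_i^f\sum_{n<N(K)}|c(X_n,a_n)|.$$

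Let $u_{ij}(f)$ and $y_{ij}(f)$ be the same two expectations for a fixed $f$, with $N(\{j\})$ in place of $N(K)$. Returns to $K$ on the way to $j$ are counted by

$$\nu_{ij}(f)=1+E_i^f\,\#\{n\mid 1\le n<N(\{j\}),\ X_n\in K\}.$$

**Assumption 1.** (a) For some $\varepsilon>0$, every $\tau(i,a)$ is at least $\varepsilon$,

(b) the function $u^*$ is finite, and so is $U=\sup_{i\in K}u^*(i)$,

(c) for some finite $B$, each $f\in F$ has a *regeneration state* $s_f\in K$ with $\nu_{is_f}(f)\le B$ for all $i\in I$.

Throughout we put

$$C=BU,\qquad b=C/\varepsilon,$$

so that $b\ge B\ge1$. Splitting a trajectory at its visits to $K$ gives

$$u_{ij}(f)\le u^*(i)+(\nu_{ij}(f)-1)U,\qquad y_{ij}(f)\le y^*(i)+(\nu_{ij}(f)-1)\sup_{k\in K}y^*(k).\tag{1}$$

In particular,

$$u_{is_f}(f)\le u^*(i)+C\ \text{ for } i\in I,\qquad u_{is_f}(f)\le C\ \text{ for } i\in K.\tag{2}$$

When $K=I$ and $\tau\equiv1$, Assumption 1 just says that each policy has a state which is reached from everywhere in at most $B$ steps on average.

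Federgruen, Hordijk and Tijms [6] studied the average cost criterion for compact action sets, continuous data and unichain stationary policies. They assumed (a) and the existence of a finite set $K$ for which $u^*$ and $y^*$ are finite. Their Theorem 1(c) is then (c), and their Theorem 2 is the first bound in (2) together with its analogue for costs. These bounds lead to their optimality equation. The advance over the Liapunov condition of Hordijk [9] is that $K$ need not be a single state, so that the regeneration state may vary with the policy.

The constants in Assumption 1 put no limit on the size of $K$. We ask how far Theorem 2 of [6] can be improved in this respect. Can the regeneration states be taken from a set whose size depends on the constants only, and what does this do to (2)?

Relations between recurrence to a finite set and recurrence to a policy-dependent state go back to [5], and weighted recurrence conditions are compared in [3]. These results are qualitative and are set in models with compactness and continuity. The value of the bound matters in later work. Akian and Gaubert [1] bound the running time of policy iteration through the mean passage times to one common state. Zurek, Zamir and Chen [12] use the passage times to the best state for a given policy as a complexity parameter in reinforcement learning. We know of no earlier bound, independent of the state and action sets, on the number of regeneration states needed.

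We shall show that the price of such a bound is quadratic in $b$. Times below are measured in units of $\varepsilon$, and passages start in $K$.

(i) There are finite models with $b$ as large as we please in which, with $b$ held fixed, arbitrarily many regeneration states are needed to keep the mean passage times below $b^2/1156$ (Theorem 1). With two actions per state, staying within any fixed multiple of $b$ may need a number of states exponential in $b$ (Theorem 2).

(ii) Under Assumption 1, the bound $161b^2$ is achieved within a set whose size is bounded by a function of $b$ alone (Theorem 3).

(iii) Under Assumption 1, the bound $641b^3$ is achieved within a set of at most $128b^2$ states (Theorem 4).

The positive results depend on $F$ being a product set. For a general finite family of stochastic matrices they are false: let the $k$th matrix send every state to $k$.

Section 2 contains the examples. In Section 3 we study a stopped version of the process and show how to merge several stationary policies into one. The tools are Wilson's algorithm [11] and the sunflower lemma [4]. Section 4 derives the upper bounds by an energy argument of the kind used for the regularity lemma [10].

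## 2. The lower bound

Fix integers $w,M\ge2$. The model has three kinds of states: the *hubs* $1,\dots,w$, the *words* $\omega\in\{1,\dots,w\}^M$, and the *marks* $1^*,\dots,M^*$. In every state the actions are $1,\dots,M$. We take $\tau\equiv1$ and arbitrary costs. Action $a$ has the following effect.

- From hub $x$, the system moves to the mark $a^*$ with probability $1/w$. Otherwise it moves to a word drawn uniformly from $\{\omega\mid\omega_a=x\}$.
- From word $\omega$, it moves to the hub $\omega_a$.
- From a mark, it moves to a uniformly drawn hub.

If the hubs largely agree on an action, its mark is reached quickly. If they disagree, their sets of words overlap, and this forces traffic between the hubs. Encoding a label as a coordinate of a product space is an idea familiar from the long code [2].

**Theorem 1.** *In this model,*

(a) *each $f\in F$ has a state $s_f$ with $u_{is_f}(f)\le34w$ for all $i\in I$,*

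(b) *for any set $K'$ of fewer than $M$ states there are $f\in F$ and $i\in I$ such that $u_{ix}(f)\ge2w(w-1)$ for all $x\in K'$.*

**Proof.** Call a *round* the part of a trajectory that follows a mark, up to and including the next mark. Under a stationary policy the rounds are independent and identically distributed. The number of hub visits in a round is geometric with mean $w$, whatever the first hub. Hence the mean length of a round is $2w$.

(a) Fix $f$, and let $g(x)$ be the expected number of visits to hub $x$ in a round. Let $s$ maximize $g$. Since $\sum_xg(x)=w$, we have $g(s)\ge1$. Put $a=f(s)$. Let $\beta$ be the probability that a round ends in $a^*$, and let $\theta$ be the probability that it visits $s$. Let $\rho$ be the probability, starting from $s$, of reaching a mark before returning to $s$. Then

$$\beta=\frac1w\sum_{x:f(x)=a}g(x),\qquad\theta=g(s)\rho.\tag{3}$$

We shall verify that $\max(\beta,\theta)\ge1/16$.

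Write $\Omega_x=\{\omega\mid\omega_{f(x)}=x\}$, and let $\mathbf P$ and $\mathbf E$ refer to the uniform distribution on $\Omega_s$. Call a word of $\Omega_s$ *good* if, starting from it, $s$ is reached before a mark with probability at least $1/2$. Call the other words of $\Omega_s$ *bad*. Then $\rho\ge1/w+(1-1/w)\mathbf P(\text{bad})/2$, so that $\mathbf P(\text{bad})\le2\rho$. Define

$$W(\omega)=\sum_{x:f(x)\ne a}g(x)\,1\{\omega\in\Omega_x\}.$$

Under $\mathbf P$ each event in this sum has probability $1/w$, and any two of them are independent or disjoint. Therefore

$$\mathbf EW=1-\beta,\qquad\mathbf EW^2\le1+\frac1w\sum_xg(x)^2\le2g(s).$$

By the Cauchy–Schwarz inequality and (3),

$$\mathbf E[W;\text{good}]\ge1-\beta-\sqrt{2g(s)\cdot2\rho}=1-\beta-2\sqrt\theta.\tag{4}$$

Let $L$ count the transitions in a round that lead from a hub $x$ with $f(x)\ne a$ to a good word. All sets $\Omega_x$ have the same size, so

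$$EL=(1-1/w)\,\mathbf E[W;\text{good}].$$

After the first such transition the round contains on average $w$ further hub visits. Each produces another such transition with probability at most $(1-1/w)/w$. Thus $EL\le(2-1/w)P\{L\ge1\}$. By the definition of a good word, $P\{L\ge1\}\le2\theta$. Combining these relations with (4), we obtain

$$1-\beta-2\sqrt\theta\le2\theta\,\frac{2w-1}{w-1}\le6\theta.$$

If $\beta$ and $\theta$ were both below $1/16$, the left side would exceed $7/16$ and the right side would be below $6/16$.

Hence one of the states $s$ and $a^*$ is visited in a round with probability at least $1/16$. Take it as $s_f$. From any state the mean time until the system is at a mark is at most $2w$. By Wald's identity, $s_f$ is reached after a further mean time of at most $16\cdot2w$.

(b) Choose $a$ with $a^*\notin K'$. Let $f$ use action $a$ everywhere, and start at $i=a^*$. No other mark is ever visited. A round that begins at hub $x$ stays in $\{x\}\cup\Omega_x$ until it ends, and these $w$ sets are disjoint. So a given hub or word can be visited only in a round that begins at one particular hub. On average $w-1$ rounds, each of mean length $2w$, precede the first such round. ∎

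By (a), the model satisfies all assumptions of [6]. It also satisfies Assumption 1 with $K=I$, $\varepsilon=U=1$ and $b=C=34w$. The bound in (b) is at least $w^2=b^2/1156$, and $b$ does not depend on $M$.

Note also that hub 1 is reached in mean time at most $2w^2+1$ under every stationary policy. For large $w$, therefore, $M-1$ regeneration states are hardly better than one.

With two actions per state the number of regeneration states can be bounded without any loss, but only exponentially.

**Theorem 2.** *Consider models with $\tau\equiv1$ and two actions in each state.*

(a) *For any integers $w\ge2$ and $d\ge1$ there is a finite such model that satisfies Assumption 1 with $K=I$ and $C=35wd$ and has the following property. For any set $K'$ of fewer than $2^d$ states there are $f$ and $i$ with $u_{ix}(f)\ge wC/35$ for all $x\in K'$.*

(b) *If such a model satisfies Assumption 1 with $K=I$, then there are at most $4C\cdot4^C$ distinct states $s_f$.*

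**Proof.** (a) Take $M=2^d$ above, and name the actions by binary strings of length $d$. Replace each state $i$ by a tree of states $(i,v)$, where $v$ is a binary string of length less than $d$. An action appends one digit to $v$. When the string reaches length $d$ and spells $a$, the system moves to the root of the tree of $j$ with probability $p_{ij}(a)$.

Observed at the roots, a stationary policy behaves as a stationary policy of the original model, with each transition taking $d$ steps. Theorem 1(a) gives the bound $d+34wd\le C$. A set $K'$ of fewer than $2^d$ states misses the tree of some mark $a^*$. Start at the root of that tree and spell $a$ in every tree. The proof of Theorem 1(b) gives $u_{ix}(f)\ge w^2d$ for all $x\in K'$.

(b) Fix a starting state. Under $f$, the state $s_f$ is reached within $2C$ steps with probability at least $1/2$. If the actions are chosen by fair coin tosses instead, the probability of this event is still at least $4^{-C}/2$. The latter probabilities, summed over all target states, total at most $2C$. ∎

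## 3. Analysis of stopped decision processes

Suppose from now on that Assumption 1 holds, and put $T=4b$. Vectors on $I$ are row vectors. We write $\|\cdot\|_1$ for the $\ell^1$ norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $\ell^2$.

At each epoch, after the visit has been counted, toss a first coin with success probability $1/T$. If the state is in $K$, also toss a second coin with success probability $1/(4B)$. The *stopped process* ends as soon as a coin succeeds.

A *rule* $\sigma$ assigns to each state a finitely supported distribution on its actions. Let $R(\sigma)$ be the transition matrix of the stopped process under $\sigma$. Its row sums are at most $1-1/T$. For an initial distribution $\mu$, the expected numbers of visits form the vector

$$G(\mu,\sigma)=\sum_{n\ge0}\mu R(\sigma)^n,\qquad1\le\|G(\mu,\sigma)\|_1\le T.$$

Summing the geometric series shows that, for any summable $z$,

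$$\|z-G(\mu,\sigma)\|_1\le T\,\|z-\mu-zR(\sigma)\|_1.\tag{5}$$

We call $G(\mu,f)$ a *visit vector* when $f\in F$ and $\mu$ is concentrated on $K$.

**Lemma 1.** *Let $f\in F$.*

(a) *From any initial distribution on $K$, the stopped process visits $s_f$ with probability at least $1/2$.*

(b) *Let $G$ be the visit vector of $f$ started at $s_f$. If $G(x)>0$, then $\nu_{ix}(f)\le B+20bB/G(x)$ for all $i\in I$.*

**Proof.** Let the process and the coin tosses continue after a success.

(a) For $i\in K$, (2) gives $E_i^fN(\{s_f\})\le b$. The expected number of successes before epoch $N(\{s_f\})$ is therefore at most $b/T+B/(4B)=1/2$.

(b) We may assume $x\ne s_f$. Start at $s_f$. A *trial* runs until the second coin succeeds, and then on until the next entrance into $s_f$. Successive trials are independent and identically distributed. Each contains on average at most $4B+B$ visits to $K$.

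A trial contains a run of the stopped process. That run visits $x$ with probability at least $G(x)/T$, because a run started at $x$ makes at most $T$ visits on average. By Wald's identity, $\nu_{s_fx}(f)\le5BT/G(x)$. Finally, $\nu_{ix}(f)\le\nu_{is_f}(f)+\nu_{s_fx}(f)$. ∎

Lemma 1(a) concerns nonrandomized policies only, so we need a way to remove randomization. We use the following result.

*Wilson's theorem* [11]. Let $q$ be the transition law of a Markov chain on $D\cup\Delta$, where $D$ is finite, the states of the denumerable set $\Delta$ are absorbing, and absorption is certain. Draw $\varphi(u)$ from $q(u,\cdot)$ independently for $u\in D$, and condition on $\varphi$ having no cycle or fixed point in $D$. Call the result the *$q$-forest*. For any ordering of $D$, the following procedure produces the same law. From each state in turn, run an independent copy of the chain until it is absorbed or meets a path already constructed. Erase the loops of this run in order of appearance, and let $\varphi$ follow the remaining path.

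The usual formulation has a single root. The version above follows by merging the states of $\Delta$ and then drawing the endpoints in $\Delta$ independently.

**Lemma 2.** *Let the rule $\sigma$ be nonrandomized outside a finite set $D$. Put $z=G(\mu,\sigma)$ and $\kappa=\sum_{u\in D}z(u)^2$. Let $h_f(s)$ be the probability that the stopped process visits $s$ under $f$, starting from $\mu$. Then there is a random element $f$ of $F$, taking finitely many values, such that*

$$E\,G(\mu,f)=z,\qquad E\,\|G(\mu,f)-z\|^2\le T^2\kappa,\qquad E\max_{s\in D}h_f(s)^2\le\kappa.\tag{6}$$

Mixtures with the first property are well known, cf. [8]. The second property is a quantitative counterpart of the sufficiency of nonrandomized policies in atomless models [7].

**Proof.** Introduce absorbing states $y^\dagger$, $y\in I$, and $\partial$, and let $\Delta$ be the set of these. From $y$ the process moves to $y^\dagger$ if the first coin succeeds, and to $\partial$ if only the second does. Let $\Lambda_\sigma$ be the distribution of the absorbing state under $\sigma$, starting from $\mu$. Then $\Lambda_\sigma(y^\dagger)=G(\mu,\sigma)(y)/T$, and likewise for any other rule.

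Keep the actions of $\sigma$ outside $D$, and observe the process only in $D\cup\Delta$. Let $q(u,v\mid a)$ be the probability that the next observed state is $v$ when action $a$ is taken in $u\in D$. The embedded chain under $\sigma$ has transition law

$$q_\sigma(u,v)=\sum_a\sigma(a\mid u)\,q(u,v\mid a).$$

The distribution $\tilde\mu$ of the first observed state does not depend on the actions in $D$.

Draw the pairs $(f(u),\varphi(u))$, $u\in D$, independently with probabilities $\sigma(a\mid u)q(u,v\mid a)$. Condition on $\varphi$ having no cycle or fixed point. This event has positive probability, since $q(u,u^\dagger\mid a)\ge1/T$. Let $f$ agree with $\sigma$ outside $D$. By the product form of the weights, $\varphi$ is a $q_\sigma$-forest, and conditionally on $f$ it is a $q_f$-forest.

Draw $V$ and $V'$ from $\tilde\mu$, independently of each other and of $(f,\varphi)$. Generate $\varphi$ by Wilson's procedure, beginning with two independent $q_\sigma$-walks from $V$ and $V'$. If continued until absorption, these walks share a state of $D$ with probability at most $\kappa$. When they do not, the $\varphi$-paths from $V$ and $V'$ share no state of $D$, and they end where the walks end.

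Let $S$ be the distribution, given $\varphi$, of the endpoint of the $\varphi$-path from $V$. Wilson's theorem gives $E(S\mid f)=\Lambda_f$ and $ES=\Lambda_\sigma$. This proves the first assertion. By Jensen's inequality,

$$E\|\Lambda_f-\Lambda_\sigma\|^2\le E\|S\|^2-\|\Lambda_\sigma\|^2.$$

The first term on the right is the probability that the two $\varphi$-paths have the same endpoint. The second is the probability that the two walks do. Their difference is at most $\kappa$, which proves the second assertion.

For the third, condition on $f$, fix $s\in D$, and generate the $q_f$-forest from $s$, $V$ and $V'$ in this order. With probability $h_f(s)^2$ the complete walks from $V$ and $V'$ both visit $s$. Both $\varphi$-paths then join the path from $s$, so both contain its last state in $D$. Hence, given $f$, the two paths share a state of $D$ with probability at least $\max_{s\in D}h_f(s)^2$. The unconditional probability of this event is at most $\kappa$. ∎

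The next lemma merges flows that hardly overlap and are together almost balanced.

**Lemma 3.** *Let $\mu$ be a distribution on $K$, let $f_1,\dots,f_r\in F$, and let $z_1,\dots,z_r$ be nonnegative summable vectors with sum $z$. Suppose that, for some $0<t\le1$,*

$$\Big\|z-\mu-\sum_kz_kR(f_k)\Big\|_1\le t^2,\qquad\sum_{k\ne l}\langle z_k,z_l\rangle\le t^4.\tag{7}$$

*Then $z(y)\le\max_kz_k(y)+t^2$ for all $y$, and some visit vector $G$ satisfies $\|G-z\|\le12T^2t$.*

**Proof.** The first condition gives $\|z\|_1\le2T$. Put $v(y)=z(y)-\max_kz_k(y)$. Since $z(y)v(y)\le z(y)^2-\sum_kz_k(y)^2$, the second condition gives

$$\sum_yz(y)v(y)\le t^4.$$

As $v\le z$, this proves the first assertion. It also shows that $v$ has total mass at most $t^2$ on $H=\{y\mid z(y)\ge t^2\}$.

Choose a finite set $D\subseteq\{y\mid0<z(y)<t^2\}$ such that $z$ has mass at most $t^2$ outside $D\cup H$. Define a rule $\sigma$ as follows. At $y\in H$ use $f_k(y)$ for an index $k$ maximizing $z_k(y)$. At $y\in D$ use $f_k(y)$ with probability $z_k(y)/z(y)$. Elsewhere use $f_1$.

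The action has been changed for a total mass of at most $2t^2$, so $\|zR(\sigma)-\sum_kz_kR(f_k)\|_1\le4t^2$. By (5), $\|z-G(\mu,\sigma)\|_1\le5Tt^2$. The restriction of $G(\mu,\sigma)$ to $D$ therefore has $\ell^2$ norm at most $t\sqrt{2T}+5Tt^2$. Lemma 2 now supplies an $f\in F$ with

$$\|G(\mu,f)-z\|\le5Tt^2+T\big(t\sqrt{2T}+5Tt^2\big)\le12T^2t.\qquad∎$$

We come to the main step. It uses the *sunflower lemma* [4]: among more than $r!\,(p-1)^r$ distinct sets with $r$ elements each, there are $p$ sets whose pairwise intersections all coincide.

For $0<\delta\le1$ define

$$t=\frac{\delta}{800T^3},\qquad\eta=\frac{t^4}{64T^3},\qquad n=\lceil T/\eta\rceil,\qquad n_1=n(n+4),$$

$$Q=\lceil n_1/t^2\rceil^{n_1},\qquad p=n(Q+1),\qquad m=\big((n+1)p\big)^{n+1}.\tag{8}$$

**Lemma 4.** *Let $G_1,\dots,G_m$ be visit vectors, no two of which exceed $1/4$ at the same state. Then there is a visit vector $G$ such that*

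$$G(y)\le\max_jG_j(y)+\delta\ \text{ for all }y\in I,\qquad\|G\|^2\le\max_j\|G_j\|^2-\tfrac1{16}.$$

**Proof.** Write $G_j=G(\mu_j,f_j)$ and $\mathcal E=\max_j\|G_j\|^2\le T^2$.

*A common core.* Each set $L_j=\{y\mid G_j(y)\ge\eta\}$ has at most $n$ elements. Pad each $L_j$ with dummy elements of its own to size $n+1$, and apply the sunflower lemma. We obtain $p$ indices and a set $Z$ with $|Z|\le n$ such that each state outside $Z$ lies in at most one of the corresponding sets $L_j$. By hypothesis, at most $n$ of these indices have $G_j(x)>1/4$ for some $x\in Z$. Discard them. At least $nQ$ indices remain, and they satisfy

$$G_j(x)\le\tfrac14\quad\text{for all }x\in Z.\tag{9}$$

*Cutting the trajectories.* For a remaining index $j$, cut the stopped trajectory just before each visit to $Z$. A segment that begins at $x\in Z$ gets the label $x$. The initial segment, which may be empty, gets one of four extra labels, chosen uniformly and independently. Let $\mathcal X$ be the set of all $|Z|+4$ labels.

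For $x\in\mathcal X$, let $z_{xj}(y)$ be the expected number of visits to $y$ in segments labelled $x$. Then $\sum_xz_{xj}=G_j$, and $z_{xj}$ vanishes on $Z\setminus\{x\}$. Put $\mu_{xj}=\mu_j/4$ for the extra labels and $\mu_{xj}=0$ for $x\in Z$. Define

$$e_{xj}=z_{xj}-\mu_{xj}-z_{xj}R(f_j).$$

A visit to a state outside $Z$ either occurs at epoch 0 or follows a visit in the same segment. Hence $e_{xj}$ vanishes outside $Z$. On $Z$, both $z_{xj}$ and $\mu_{xj}+z_{xj}R(f_j)$ lie between $0$ and $G_j$, so the entries of $e_{xj}$ lie in $[-1/4,1/4]$. Moreover $\sum_xe_{xj}=0$.

Divide $[-1/4,1/4]$ into $\lceil n_1/t^2\rceil$ equal intervals. Classify the indices $j$ according to the intervals containing the numbers $e_{xj}(y)$, $x\in\mathcal X$, $y\in Z$. There are at most $Q$ classes, so some class $J$ has at least $n$ members. Comparing with one fixed member of $J$, we find

$$\Big\|\sum_{x\in\mathcal X}e_{x,j(x)}\Big\|_1\le t^2\quad\text{for every choice of indices }j(x)\in J.\tag{10}$$

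Also, the average $\bar G$ of the $G_j$, $j\in J$, satisfies

$$\bar G(y)\le\eta+T/n\le2\eta\quad\text{for }y\notin Z.\tag{11}$$

*The loss of energy.* Fix $j\in J$ and put $s=s_{f_j}$. By Lemma 1(a) and (9), $s\notin Z$. Let $\lambda_x$ be the expected number of segments labelled $x$ that visit $s$. Then $\lambda_x\le1/4$, by (9) for $x\in Z$ and by construction for the extra labels. By Lemma 1(a), $\lambda=\sum_x\lambda_x\ge1/2$.

The Markov property gives $z_{xj}(s)=\ell\lambda_x$. Here $\ell\ge1$ is the expected number of visits to $s$, starting from $s$, before the process stops or enters $Z$. Hence

$$G_j(s)^2-\sum_xz_{xj}(s)^2\ge\ell^2\big(\lambda^2-\lambda/4\big)\ge\tfrac18.$$

At every other state the corresponding difference is nonnegative. Thus

$$\sum_x\|z_{xj}\|^2\le\mathcal E-\tfrac18\quad\text{for all }j\in J.\tag{12}$$

*Recombination.* Choose the indices $j(x)$, $x\in\mathcal X$, independently and uniformly from $J$. Put

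$$z_x=z_{x,j(x)},\qquad z=\sum_xz_x,\qquad\Theta=\sum_x\|z_x\|^2,\qquad\Gamma=\sum_{x\ne x'}\langle z_x,z_{x'}\rangle.$$

States of $Z$ do not contribute to $\Gamma$. By independence and (11), $E\Gamma\le\sum_{y\notin Z}\bar G(y)^2\le2\eta T$. Together with (12), this shows that some choice of the indices satisfies

$$\Theta+\frac{T^2}{t^4}\,\Gamma\le\mathcal E-\frac18+\frac{2\eta T^3}{t^4}=\mathcal E-\frac3{32}.$$

For this choice $\Gamma\le t^4$ and $\|z\|^2=\Theta+\Gamma\le\mathcal E-3/32$.

The vector $\mu=\sum_x\mu_{x,j(x)}$ is a distribution on $K$. By (10), the vectors $z_x$ and the policies $f_{j(x)}$ satisfy (7). Let $G$ be the visit vector given by Lemma 3. Then

$$G(y)\le\max_jG_j(y)+t^2+12T^2t\le\max_jG_j(y)+\delta.$$

Since $\|G\|\le T$ and $\|z\|\le T$, we also have

$$\|G\|^2\le\|z\|^2+24T^3t\le\mathcal E-\tfrac3{32}+\tfrac1{32}.\qquad∎$$

## 4. The reduction of the set of regeneration states

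We can now show that the loss in Theorem 1 is the largest possible, up to a constant factor.

**Theorem 3.** *Suppose that Assumption 1 holds. Then there is a set $K'\subseteq I$ with $|K'|\le\exp(\gamma b^{75})$, where $\gamma$ is an absolute constant, such that each $f\in F$ has a state $x\in K'$ with*

$$\nu_{ix}(f)\le161\,bB\quad\text{for all }i\in I.$$

*Consequently $u_{ix}(f)\le161\,C^2/\varepsilon$ for $i\in K$, and for all $i\in I$*

$$u_{ix}(f)\le u^*(i)+161\,C^2/\varepsilon,\qquad y_{ix}(f)\le y^*(i)+161\,bB\sup_{k\in K}y^*(k).$$

**Proof.** Put $h=\lceil16T^2\rceil$ and $\delta=1/(8h)$, and let $m$ be given by (8). For a visit vector $G$, let $H(G)=\{y\mid G(y)>1/8\}$. This set has fewer than $8T$ elements, and it is nonempty by Lemma 1(a).

Suppose that there are $m^h$ visit vectors whose sets $H(G)$ are pairwise disjoint. Place them at the leaves of a complete $m$-ary tree of height $h$. We claim that each node at height $k\le h$ can be given a visit vector $G$ with

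$$G(y)\le\max_{G'}G'(y)+k\delta\ \text{ for all }y,\qquad\|G\|^2\le T^2-k/16,\tag{13}$$

where $G'$ runs over the leaves below the node.

The claim is clear for $k=0$. Suppose that it holds for some $k<h$. If the vector at a node of height $k$ exceeds $1/4$ at $y$, then $y\in H(G')$ for a leaf $G'$ below that node. So no two nodes of height $k$ exceed $1/4$ at the same state. Applying Lemma 4 to the children of each node of height $k+1$ gives (13) for $k+1$.

At the root, (13) gives $G=0$, which is impossible. Hence a family of visit vectors with pairwise disjoint sets $H(G)$ has fewer than $m^h$ members. Take a largest such family, and let $K'$ be the union of its sets. Then $|K'|\le8Tm^h$, and every visit vector exceeds $1/8$ somewhere in $K'$.

Apply this to the visit vector of $f$ started at $s_f$. Lemma 1(b) yields an $x\in K'$ with $\nu_{ix}(f)\le B+160bB\le161bB$. The bounds for times and costs follow from (1).

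Finally, in (8) we have $1/t=O(T^5)$, $n=O(T^{24})$ and $\log m=O(n^3\log n)$. Hence $\log|K'|=O(T^{74}\log T)$. ∎

Theorems 1 and 3 together locate the threshold. Measure time in units of $\varepsilon$, and consider all models that satisfy Assumption 1 with a given $b=34w$, $w\ge2$. For mean passage times from $K$ below $b^2/1156$, the number of regeneration states needed is unbounded over these models. For mean passage times of at most $161b^2$, it is bounded.

At the price of one further factor $b$, a much smaller set will do.

**Theorem 4.** *Suppose that Assumption 1 holds. Then there is a set $K''\subseteq I$ with $|K''|\le128b^2$ such that each $f\in F$ has a state $x\in K''$ with*

$$\nu_{ix}(f)\le641\,b^2B\quad\text{for all }i\in I.$$

**Proof.** We first verify that $\|z\|^2\ge1/4$ for every finite convex combination $z=\sum_k\lambda_kG(\mu_k,f_k)$ of visit vectors. Put $z_k=\lambda_kG(\mu_k,f_k)$ and $\mu=\sum_k\lambda_k\mu_k$, so that $z=\mu+\sum_kz_kR(f_k)$.

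Given $\theta>0$, choose a finite set $D\subseteq\{y\mid z(y)>0\}$ outside which $z$ has mass at most $\theta$. Let $\sigma$ use $f_k(y)$ with probability $z_k(y)/z(y)$ at $y\in D$, and $f_1$ elsewhere. By (5), the vector $z'=G(\mu,\sigma)$ satisfies $\|z'-z\|_1\le2T\theta$.

Take the random policy $f$ of Lemma 2. By Lemma 1(a),

$$\tfrac14\le h_f(s_f)^2\le\max_{s\in D}h_f(s)^2+\sum_{y\notin D}G(\mu,f)(y).$$

Taking expectations and using (6), we get $1/4\le\|z'\|^2+(1+2T)\theta$. Letting $\theta\to0$ gives $\|z\|^2\ge1/4$.

Now let $z^*$ be the element of least norm in the closed convex hull of the visit vectors in $\ell^2$. It is nonnegative, and $\|z^*\|_1\le T$ by Fatou's lemma. By its minimality,

$$\langle G,z^*\rangle\ge\|z^*\|^2\ge\tfrac14\quad\text{for every visit vector }G.$$

Define $K''=\{y\mid z^*(y)\ge1/(8T)\}$. Then $|K''|\le8T^2=128b^2$. The states outside $K''$ contribute at most $1/8$ to $\langle G,z^*\rangle$. Hence every visit vector satisfies $G(x)\ge1/(8T)$ for some $x\in K''$. Lemma 1(b) now gives $\nu_{ix}(f)\le B+640b^2B$. ∎

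If in addition $y^*$ is finite on $I$ and bounded on $K$, then (1) shows that $K''$ satisfies the main recurrence condition of [6], their Assumption 2(a). Thus admitting an infinite set $K$ on which $u^*$ and $y^*$ are bounded, while keeping the conclusion of their Theorem 1(c), does not weaken that condition.

**Remark.** The sharpness proved here concerns the passage times as a function of $b$. We have not determined the optimal sizes of the sets. In particular, we do not know whether the set in Theorem 3 can be taken of polynomial size.

The size in Theorem 4 must be at least linear in $b$. To see this, take $3n$ states and $\tau\equiv1$. Let an action be a subset of $2n$ states, from which the next state is drawn uniformly. Any set of at most $n$ states is avoided forever by some stationary policy. On the other hand, under any $f$ two rows of the transition matrix differ by at most $1/2$ in total variation. Choose a state $s$ with stationary probability $\pi_s\ge1/(3n)$. Then $u_{ss}(f)\le3n$, and for $i\ne s$ the standard formula for mean passage times gives

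$$u_{is}(f)=\frac1{\pi_s}\sum_{k\ge0}\big(p^k_{ss}(f)-p^k_{is}(f)\big)\le6n.$$

So Assumption 1 holds with $K=I$ and $b=6n$, while any set to which all stationary policies return has more than $b/6$ states.
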